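# Order-Preserving Smoothing Through a Fixed Waypoint: Lower Bounds and the Exact Frontier for Nonnegative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A fitted route is judged by its waypoint error, its root mean square error (RMSE) and its bending energy. Du et al. (2026) propose to separate adherence from smoothness by giving the waypoint a large weight in a kernel average. This paper determines how far that idea can be taken. The setting is a regular design with spacing $1/n$, Gaussian errors, and one interior waypoint on a curve with bounded slope and second derivative. All criteria are worst-case and are measured away from the endpoints. Among smoothers that preserve the order of the responses, linear or not, the least energy compatible with waypoint error $\varepsilon$ and RMSE $r$, where $C_0n^{-2/5}\le r\to0$, has order $1+\min\{n^{-3/5}/\varepsilon,\ r^{-2/3}\}$. When also $\varepsilon n^{3/5}\to0$ and $rn^{2/5}\to\infty$, we find its exact asymptotic value for nonnegative weights and construct an estimator that attains it. We also consider the estimator of Du et al. with nonrandom tuning, a smooth nonnegative light-tailed kernel, the usual bandwidth conditions and any fixed number of sharpening steps. It cannot reach waypoint error $o(n^{-2/5})$ unless its RMSE is at least of order $n^{-3/8}$.

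## Introduction

A road or railway alignment fitted to survey data must often pass through a prescribed location without bending sharply. Du et al. (2026) treat this as a regression problem. Their adaptive Nadaraya–Watson (ANW) estimator multiplies the kernel weight of each waypoint by a parameter $\lambda$, and its data-sharpened version (DS–ANW) adds a few bias corrections. They establish consistency at the waypoints and the usual asymptotics at other fixed points, and they argue that $\lambda$ decouples adherence from smoothness. Their experiments report waypoint error, RMSE and a curvature penalty, but their theory does not relate the three.

Qualitative obstructions are known in approximation theory. The weighted-average interpolant of Shepard (1968) has flat spots or corners at its nodes (Barnhill et al. 1983). Jiang and Luli (2020) showed that no bounded additive operator extends nonnegative data to nonnegative $C^2$ functions. These results concern exact interpolation without noise. In statistics, Belkin et al. (2019) and Chhor et al. (2024) showed that singular kernels can interpolate at the optimal error rate when curvature is not controlled. Peng and Yang (2026) showed that interpolating the noisy observations harms adversarial risk. Park et al. (2009) analysed the sharpening iteration without waypoints.

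To our knowledge, the cost in curvature of approaching one noiseless point has not been quantified. We determine its order for all order-preserving smoothers, and its exact constant for nonnegative weights. At RMSE of order $n^{-2/5}$, bounded energy permits a waypoint error of order $n^{-3/5}$ and no smaller. Exact adherence costs energy of order $n^{4/15}$.

The proofs draw on majorization by parabolas (Korovkin 1960), an $L^2$ analogue of the inequality of Glaeser (1963), and an inequality of Taikov (1968). They also use minimax linear weights (Sacks and Ylvisaker 1978; Donoho 1994) and a change of measure in the manner of Chapman and Robbins (1951). The main new step is to show that an order-preserving fit that follows the slope of the data must also respond to a corner, and that noise imitates a corner of size $n^{-1/5}$.

The Modelling section defines the problem and the optimal estimator. The Asymptotic Properties section states the results, and the Conclusion and Discussion describe their scope. All proofs are in the Appendix.

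## Modelling

### Estimation with a fixed waypoint

Let $I=\{-n,\dots,n\}$, $D=I\setminus\{0\}$ and $X_i=i/n$. The observations are
$$Y_0=m(0),\qquad Y_i=m(X_i)+\sigma\xi_i\quad(i\in D),$$
where the $\xi_i$ are independent standard normal variables. The curve belongs to
$$\mathcal M=\{m:[-1,1]\to\mathbb R:\ m'\text{ is }L\text{-Lipschitz},\ |m'(0)|\le A\}.$$
The constants $A,L,\sigma>0$ are fixed.

Fits are assessed on $J=[-\frac12,\frac12]$, and $\|\cdot\|$ is the norm of $L^2(J)$. A *smoother* is a measurable map from $Y$ to a curve $\hat m$ in the Sobolev space $H^2(J)$. Its waypoint error $W$, RMSE $R$ and bending energy $B$ are defined by
$$W^2=\sup_{m\in\mathcal M}\mathbb E\{\hat m(0)-Y_0\}^2,\qquad R^2=\sup_{m\in\mathcal M}\mathbb E\|\hat m-m\|^2,\qquad B=\sup_{m\in\mathcal M}\mathbb E\|\hat m''\|^2 .$$

### Order-preserving smoothers

Let $\mathcal N$ be the class of smoothers $\hat m(x)=\sum_iw_i(x)Y_i$ whose weights are nonrandom, nonnegative and sum to one. It allows arbitrary local changes of weights and bandwidths. With a smooth nonnegative kernel $K$, it contains the ANW estimator
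$$(SY)(x)=\frac{\sum_{i\in D}K\{(x-X_i)/h\}Y_i+\lambda K(x/h)Y_0}{\sum_{i\in D}K\{(x-X_i)/h\}+\lambda K(x/h)}.$$

Let $\mathcal O\supset\mathcal N$ be the class of *order-preserving* smoothers: raising a response $Y_i$, $i\in D$, never lowers the fit at any point. This class includes nonlinear rules, such as smooth local constant fits under a strictly convex robust loss. For either class $\mathcal C$, define the frontier
$$B_{\mathcal C}(\varepsilon,r)=\inf\{B:\ \hat m\in\mathcal C,\ W\le\varepsilon,\ R\le r\}.$$

### Data sharpening

DS–ANW starts from $Y^{(0)}=Y$, sets $Y^{(j+1)}=Y+Y^{(j)}-SY^{(j)}$ at the design points, and returns $SY^{(M)}$. Thus
$$\hat m^{(M)}=S\sum_{j=0}^M(\mathrm{Id}-S)^jY=\sum_{j=1}^{M+1}(-1)^{j-1}\binom{M+1}{j}S^jY. \tag{1}$$
For $M\ge1$ the weights can be negative, so this estimator is treated separately.

### The rounded-corner estimator

Put $b_0=\{40\sigma^2/(nL^2)\}^{1/5}$, $k=\lceil nb_0\rceil$, $b=k/n$ and
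$$\varphi(x)=|x|(1-|x|/b)_+ . \tag{2}$$
The estimator is built in three steps.

**Step 1: a local fit.** Estimate the two outward slopes at the waypoint by
$$U_\pm=\sum_{i=1}^k\gamma_i(Y_{\pm i}-Y_0),\qquad \gamma_i=\frac{\varphi(X_i)}{\sum_{j=1}^kX_j\varphi(X_j)}.$$
Round the corner between them using
$$\psi_a(x)=|x|+\frac{(3a-|x|)_+^3}{27a^2},\qquad\psi_0(x)=|x|,$$
and set
$$F_0(x)=Y_0+\tfrac12\{\psi_a(x)+x\}U_++\tfrac12\{\psi_a(x)-x\}U_- .$$

**Step 2: blending.** Let $K_3$ be the centred cubic B-spline, and put $F_1(x)=k^{-1}\sum_iK_3\{(x-X_i)/b\}Y_i$. Fix a smooth function $0\le\chi\le1$ that equals one on $[-\frac14,\frac14]$ and has compact support in $(-\frac12,\frac12)$. Set
$$F(x)=\chi(x/b)F_0(x)+\{1-\chi(x/b)\}F_1(x).$$

**Step 3: partial flattening.** With $g(u)=e^{-|u|}\sin u$, return
$$\hat m(x)=F(T(x)),\qquad T(x)=x-(1-\theta)\,\delta\,g(x/\delta). \tag{3}$$

The parameters satisfy $0<\delta\le\frac14$, and either $0<a\le b/12$ and $0<\theta\le1$, or $a=\theta=0$. Since $T'(0)=\theta$, the fit keeps a fraction $\theta$ of its slope at the waypoint. Lemma 3 shows that (3) belongs to $\mathcal N$.

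## Asymptotic Properties

All limits are taken as $n\to\infty$. The tolerances and tuning parameters may depend on $n$.

**Assumption 1 (Tolerances).** $\varepsilon\ge0$, $r\to0$ and $r\ge C_0n^{-2/5}$, where $C_0$ is a sufficiently large constant depending on $A,L,\sigma$.

**Assumption 2 (Dominant waypoint cost).** $\varepsilon n^{3/5}\to0$ and $rn^{2/5}\to\infty$.

**Assumption 3 (ANW tuning).** $K$ is an even probability density with a Lipschitz derivative, $K(0)>0$ and $K(u)=O(e^{-|u|})$. The number $M\ge0$ is fixed. The parameters $h$ and $\lambda\ge1$ are nonrandom, with $h\to0$ and $nh\to\infty$.

The first theorem gives the order of the frontier.

**Theorem 1 (Order of the frontier).** *Under Assumption 1,*
$$B_{\mathcal O}(\varepsilon,r)\asymp B_{\mathcal N}(\varepsilon,r)\asymp1+\min\Big\{\frac{n^{-3/5}}{\varepsilon},\ r^{-2/3}\Big\}.$$

Thus $n^{-3/5}$ is the threshold for bounded energy, however slowly the RMSE is allowed to vanish. At $r=C_0n^{-2/5}$ the energy grows like $n^{-3/5}/\varepsilon$ below this threshold until $\varepsilon\asymp n^{-13/15}$. It then stays at order $n^{4/15}$.

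To state the exact value, put
$$P=c_1\frac{L^{9/5}(\sigma^2/n)^{3/5}}{\varepsilon},\qquad Q=c_2\frac{A^{8/3}}{r^{2/3}},$$
where
$$c_1=\tfrac89\big(\tfrac3{20}\big)^{3/2}40^{3/5}\approx0.472,\qquad c_2=\big(\tfrac{27}4\big)^{1/3}\approx1.890 .$$
If $\varepsilon=0$, we take $P=\infty$ and $0\cdot\infty=0$.

**Theorem 2 (Exact frontier for nonnegative weights).** *Under Assumptions 1 and 2,*
$$B_{\mathcal N}(\varepsilon,r)=(1+o(1))\min_{0\le\theta\le1}\big\{\theta^3P+(1-\theta)^{8/3}Q\big\},$$
*and the estimator (3), suitably tuned, attains this value.*

Here $P$ is the cost of keeping the slope and rounding a corner, while $Q$ is the cost of a flat spot. When the two are comparable, the optimal estimator uses both mechanisms.

The next theorem limits what robust or other nonlinear order-preserving rules can gain.

**Theorem 3 (Nonlinear smoothers).** *Under Assumptions 1 and 2,*
$$B_{\mathcal O}(\varepsilon,r)\ge(0.94-o(1))\min_{0\le\theta\le1}\max\big\{\theta^3P,\ (1-\theta)^{8/3}Q\big\}.$$
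*Hence $\liminf B_{\mathcal O}/B_{\mathcal N}$ is at least $0.47$, and at least $0.94$ if $P/Q\to0$. If $Q/P\to0$, in particular if $\varepsilon=0$, then $B_{\mathcal O}\sim B_{\mathcal N}\sim Q$.*

It remains to locate ANW and DS–ANW relative to this frontier.

**Theorem 4 (ANW and DS–ANW).** *Under Assumption 3, the estimator (1) satisfies the following for some $c>0$ and all large $n$.*

*(a) If $\lambda/(nh)\to0$, then $W\ge cn^{-2/5}$.*

*(b) If $\liminf\lambda/(nh)>0$, then $R\ge cn^{-3/8}$ and $1+B\ge cR^{-2/3}$.*

*In particular, $W=o(n^{-2/5})$ forces both conclusions of (b).*

Du et al. assume $\lambda/(nh^4)\to0$, which falls under (a). In that range the waypoint error has no better order than that of ordinary kernel regression. Any improvement in its order loses the usual RMSE rate. By contrast, (3) with $\theta=1$ has $W\lesssim n^{-3/5}$, $R\lesssim n^{-2/5}$ and $B\lesssim1$ simultaneously. This does not conflict with the pointwise asymptotics of Du et al., which concern fixed points away from the waypoint.

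## Conclusion

In the model studied here, a weighted average can separate adherence from smoothness down to waypoint error $n^{-3/5}$, and no consistent order-preserving smoother can go further. Below that level, Theorem 2 gives the exact cost for nonnegative weights whenever $n^{-2/5}\ll r\to0$. Under Assumption 3, ANW and DS–ANW stop at waypoint error $n^{-2/5}$ if they are to keep the usual RMSE rate.

## Discussion: Scope and possible extensions

Order preservation is essential to Theorems 1–3. By the bounds in the proof of Lemma 3, the shifted fit $F_1-F_1(0)+Y_0$ has $W=0$, $R\lesssim n^{-2/5}$ and $B\lesssim1$. Its drawback is that raising one observation lowers the route elsewhere. Cross-validation can also destroy order preservation, and our results do not cover it in that case.

We have not determined the exact constant for $\mathcal O$ unless $Q/P\to0$. Waypoints at the ends of the route, and a number of sharpening steps that grows with $n$, also remain to be studied.

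## Appendix: Proofs

Write $\ell(x)=x$, $p(x)=Lx^2/2$ and $z^2=\frac3{20}L^2b_0^2$. Then $z\asymp n^{-1/5}$ and $P=8z^3/(9\varepsilon)$. The letters $c,C$ denote positive constants that do not depend on $n$.

### Two deterministic inequalities

**Lemma 1 (Cost of a corner).** *Let $\Psi,\Delta\in H^2(J)$ satisfy $\Psi\ge|\Delta|$ and $\Psi(0)\le a$. If $\Delta'\ge\theta>0$ on $[-\frac14,\frac14]$, then $a>0$ and*
$$\|\Psi''\|^2\ge\frac{8\theta^3}{9a}-1536a^2 .$$

*Proof.* For $0<t\le\frac14$,
$$2\theta t\le\Delta(t)-\Delta(-t)\le\Psi(t)+\Psi(-t)=2\Psi(0)+\int(t-|x|)_+\Psi''(x)\,dx\le2a+\Big(\frac{2t^3}3\Big)^{1/2}\|\Psi''\|.$$
Letting $t\to0$ excludes $a=0$. If $\theta\ge12a$, take $t=3a/\theta$ to get $\|\Psi''\|^2\ge8\theta^3/(9a)$. Otherwise the claimed bound is negative. ∎

**Lemma 2 (Cost of a wrong slope).** *Let $e\in H^2(J)$, $\|e\|\le s$ and $0<s\le1$. Then*
$$c_2\,s^{-2/3}\max_{|x|\le1/4}|e'(x)|^{8/3}\le(1+C\sqrt s)\|e''\|^2+C\sqrt s .$$

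*Proof.* Extend $u=\chi e$ by zero to $\mathbb R$. We may assume $u\neq0$. For $\alpha>0$, Fourier inversion and Cauchy–Schwarz give
$$|u'(x)|^2\le\big(\alpha^4\|u\|^2+\|u''\|^2\big)\frac1{2\pi}\int\frac{t^2\,dt}{\alpha^4+t^4}=\frac{\alpha^4\|u\|^2+\|u''\|^2}{2\sqrt2\,\alpha}.$$
Taking $\alpha^4=\|u''\|^2/(3\|u\|^2)$ gives Taikov's inequality $|u'(x)|^8\le\frac4{27}\|u\|^2\|u''\|^6$. The left side of the lemma is therefore at most $\|u''\|^2$.

The standard interpolation bound $\|e'\|\le C(s^{1/2}\|e''\|+s^{-1/2}\|e\|)$ gives $\|u''\|\le(1+C\sqrt s)\|e''\|+C\sqrt s$. Squaring completes the proof. ∎

We will apply both lemmas to one function $\Delta$, with
$$e=\Delta-\ell,\qquad\theta=\Big(1-\max_{|x|\le1/4}|e'(x)|\Big)_+ . \tag{4}$$
The maximum in Lemma 2 is then at least $1-\theta$. Lemma 1 applies if $\theta>0$ and is not needed if $\theta=0$.

### Lower bound for nonnegative weights

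This subsection and the next assume only $\varepsilon\to0$ and $r\to0$. For any $b\asymp n^{-1/5}$, define $\varphi$ by (2) and put $v=Lb/2$. Then
$$p+v\varphi\ge v|\ell|, \tag{5}$$
with equality on $[-b,b]$. Since $\int\varphi^2=b^3/15$,
$$\kappa:=\frac{v^2}{\sigma^2}\sum_{i\in D}\varphi(X_i)^2=(1+o(1))\,\frac23\Big(\frac b{b_0}\Big)^5 . \tag{6}$$

Let $\hat m\in\mathcal N$ have $W\le\varepsilon$ and $R\le r$. Take $b=b_0$, so that $z_n:=v/\sqrt{1+\kappa}\sim z$. Define
$$\Delta=\sum_iw_iX_i,\qquad\Psi=\frac1v\sum_iw_i\,(p+v\varphi)(X_i).$$
By (5) and nonnegativity of the weights, $\Psi\ge|\Delta|$. For $j=0,2$, Cauchy–Schwarz gives
$$z_n^2\,\Psi^{(j)}(x)^2\le\Big\{\sum_iw_i^{(j)}(x)p(X_i)\Big\}^2+\sigma^2\sum_{i\in D}w_i^{(j)}(x)^2=\mathbb E_p\Big\{\frac{d^j\hat m}{dx^j}(x)\Big\}^2,$$
where $\mathbb E_p$ is expectation under $m=p$. Hence $\Psi(0)\le\varepsilon/z_n$ and $z_n^2\|\Psi''\|^2\le\mathbb E_p\|\hat m''\|^2$.

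The bias at $m=A\ell$ gives $\|\Delta-\ell\|\le r/A$. Averaging the energies at $m=p\pm A\ell$ gives
$$B\ge\mathbb E_p\|\hat m''\|^2+A^2\|\Delta''\|^2 .$$
Lemmas 1 and 2, with $\theta$ as in (4), now yield
$$B\ge(1-o(1))\big\{\theta^3P+(1-\theta)^{8/3}Q\big\}-o(1), \tag{7}$$
uniformly over $\hat m$.

### Lower bound for order-preserving smoothers

Let $\hat m\in\mathcal O$ have $W\le\varepsilon$, $R\le r$ and $B<\infty$. We identify functions with their vectors of design values, and write $\hat m[y]$ for the fit to data $y$.

*Change of measure.* Fix $0<\tau<2$. Let $\eta$ be a centred Gaussian vector with $\eta_0=0$. On $D$, let its covariance have eigenvalue $\tau\sigma^2$ in the direction of $\varphi$ and $\sigma^2$ on the orthogonal complement. Put $G(f)=\mathbb E\,\hat m[f+\eta]$.

By a Gaussian integral, the likelihood ratio of $N(\pm\sqrt\kappa,\tau)$ to $N(0,1)$ has second moment
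$$\Gamma(\kappa)=\{\tau(2-\tau)\}^{-1/2}e^{\kappa/(2-\tau)} .$$
Let $f\in\mathcal M$ with $f(0)=0$. Since $\varphi(0)=0$, the likelihood ratio of $f\pm v\varphi+\eta$ to the model at $f$ also has second moment $\Gamma(\kappa)$. That of $f+\eta$ has second moment $\Gamma(0)$. By Cauchy–Schwarz, the corresponding expectations exist in $H^2(J)$ and satisfy
$$|G(f\pm v\varphi)(0)|^2\le\Gamma(\kappa)\varepsilon^2,\qquad\|G(f\pm v\varphi)''\|^2\le\Gamma(\kappa)B, \tag{8}$$
$$\|G(f)-f\|^2\le\Gamma(0)r^2,\qquad\|G(f)''\|^2\le\Gamma(0)B. \tag{9}$$

*A chain of slopes.* Let $\nu=\lfloor A/v\rfloor$ and $A_n=\nu v$, so that $A_n\to A$. Put $s_j=-A_n+(2j-1)v$ for $1\le j\le\nu$. By (5), both lines $(s_j\pm v)\ell$ lie between $s_j\ell-p-v\varphi$ and $s_j\ell+p+v\varphi$. All four functions vanish at the waypoint, so order preservation gives
$$G(s_j\ell+p+v\varphi)-G(s_j\ell-p-v\varphi)\ge\big|G((s_j+v)\ell)-G((s_j-v)\ell)\big| .$$
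Let $\Psi$ be the sum of the left sides over $j$, divided by $2A_n$. The differences on the right telescope, so
$$\Psi\ge|\Delta|,\qquad\text{where}\quad\Delta=\frac{G(A_n\ell)-G(-A_n\ell)}{2A_n}.$$

Put $\tilde z=v/\sqrt{\Gamma(\kappa)}$. Applying (8) to $f=s_j\ell\pm p$ and (9) to $f=\pm A_n\ell$ gives
$$\Psi(0)\le\frac\varepsilon{\tilde z},\qquad\|\Psi''\|^2\le\frac B{\tilde z^2},\qquad\|\Delta-\ell\|\le\frac{\sqrt{\Gamma(0)}\,r}{A_n},\qquad\|\Delta''\|^2\le\frac{\Gamma(0)B}{A_n^2}.$$
Lemmas 1 and 2 therefore yield, uniformly over $\hat m$,
$$B\ge(1-o(1))\max\Big\{(\tilde z/z)^3\,\theta^3P,\ \ \Gamma(0)^{-4/3}(1-\theta)^{8/3}Q\Big\}-o(1). \tag{10}$$

*Choice of constants.* Take $\tau=5/7$ and $b=(27/35)^{1/5}b_0$. By (6), $\kappa\to18/35$. Hence
$$\Big(\frac{\tilde z}z\Big)^3\to\Big\{\frac53\Big(\frac{27}{35}\Big)^{2/5}\frac{\sqrt{45}}7e^{-2/5}\Big\}^{3/2}=0.948\ldots,\qquad\Gamma(0)^{-4/3}=\Big(\frac{45}{49}\Big)^{2/3}=0.944\ldots \tag{11}$$

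### Analysis of the rounded-corner estimator

Return to $b=k/n$. Put $Z=(U_++U_-)/2$ and $V=(U_+-U_-)/2$, so that $F_0=Y_0+V\ell+Z\psi_a$. Let $\bar z^2=\sup_{m\in\mathcal M}\mathbb EZ^2$.

**Lemma 3.** *We have $\bar z\sim z$. For large $n$ and all admissible $(a,\theta,\delta)$, the estimator (3) belongs to $\mathcal N$ and satisfies*
$$W=a\bar z,\qquad R\le(1-\theta)\delta^{3/2}(A/2+C\delta)+Cb^2 .$$
*Moreover, $\hat m''=t_1+t_2+t_3$, where, uniformly over $\mathcal M$,*
$$\mathbb E\|t_1\|^2\le\frac{8\bar z^2}{9a}\Big\{\theta+\frac{6(1-\theta)a}{\theta\delta}\Big\}^3,\qquad\|t_2\|\le\frac{(1-\theta)(\sqrt3A+C\delta)}{\sqrt\delta},\qquad\mathbb E\|t_3\|^2\le C+\frac{Cb^2(1-\theta)^2}\delta .$$
*Also $|t_2|\le C/\delta$, and $t_1$ vanishes for $|x|>3a/\theta$. If $a=\theta=0$, then $t_1=0$.*

*Proof.* **Weights.** We have $\sum\gamma_iX_i=1$, and the symmetry of $\varphi$ about $b/2$ on $[0,b]$ gives $\sum\gamma_i=2/b$. So $F_0$ reproduces affine functions. It gives weight $\gamma_i\{\psi_a(x)\pm x\}/2$ to $Y_{\pm i}$ and weight $1-2\psi_a(x)/b$ to $Y_0$. These weights are nonnegative for $|x|\le b/2$, where $|x|\le\psi_a(x)\le b/2$.

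The integer translates of $K_3$ are nonnegative and reproduce affine functions. Splitting $I$ into residue classes modulo $k$ shows that $F_1$ reproduces them on $[-\frac34,\frac34]$, which contains $T(J)$. Hence the weights of (3) are nonnegative and sum to one.

The weights lie in $H^2(J)$ because $T'$ is Lipschitz and $\psi_a\in C^2$ for $a>0$. If $a=\theta=0$, then $T$ has the sign of $x$ and $T(0)=T'(0)=0$, so $|T|\in H^2(J)$ as well.

**The waypoint.** The largest value of $|\mathbb EZ|$ is $\frac L2\sum\gamma_iX_i^2\sim\frac3{10}Lb$, attained at $m=p$. Also
$$\operatorname{Var}Z=\frac{\sigma^2}2\sum\gamma_i^2\sim\frac{12\sigma^2}{5nb^3}\sim\frac3{50}L^2b^2 .$$
Thus $\bar z^2\sim\frac3{20}L^2b^2\sim z^2$. Since $\hat m(0)-Y_0=aZ$, we get $W=a\bar z$.

**Bounds for $F$.** Write $|\cdot|_2$ for the root mean square of a random variable, and read $\psi_0''$ as zero. For $0<|y|\le\frac34$,
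$$|F(y)-m(y)|_2\le Cb^2,\qquad|F'(y)-m'(y)|_2\le Cb,\qquad|F''(y)-Z\psi_a''(y)|_2\le C. \tag{12}$$
To see this, first consider $F_1$ and subtract the tangent line of $m$ at $y$. The $j$th derivative involves $O(k)$ weights of size $O(k^{-1}b^{-j})$, acting on remainders of size $O(b^2)$ and on independent errors. Its error is therefore $O(b^{2-j}+k^{-1/2}b^{-j})=O(b^{2-j})$ for $j\le2$.

For $F_0$ on $|y|\le b/2$, use $|V-m'(0)|_2+|Z|_2\le Cb$, $\psi_a\le b/2$ and $|\psi_a'|\le1$. The product rule now gives (12), because $\psi_a''$ is supported where $\chi(y/b)=1$.

**The change of variable.** Direct calculation gives
$$\int\psi_a''^2=\frac8{9a}\quad(a>0),\qquad\int g^2=\frac14,\qquad\int g''^2=3,\qquad|g'|\le g'(0)=1,\qquad|g''|\le2 .$$
Consequently $\theta\le T'\le2$ and $\theta|x|\le|T(x)|\le2|x|$. Between $x$ and $T(x)$ we have $|m'|\le A+2L|x|$. Thus
$$\|m\circ T-m\|\le(1-\theta)\delta^{3/2}(A/2+C\delta),$$
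and (12) gives the bound on $R$.

Now decompose $\hat m''$ with
$$t_1=Z\psi_a''(T)T'^2,\qquad t_2=m'(T)T'',\qquad t_3=(F''-Z\psi_a'')(T)\,T'^2+(F'-m')(T)\,T''.$$
The bounds on $t_2$ and $t_3$ follow from (12) and $T''(x)=-(1-\theta)g''(x/\delta)/\delta$.

On the support of $t_1$ we have $|T(x)|\le3a$, so $|x|\le3a/\theta$. There
$$T'(x)\le\theta+\frac{2(1-\theta)|x|}\delta\le\theta+\frac{6(1-\theta)a}{\theta\delta}.$$
Substituting $y=T(x)$ in $\int\psi_a''(T)^2T'^4\,dx$ gives the bound on $t_1$. ∎

### Proof of Theorem 1

For the upper bound we use Lemma 3 with two choices of parameters.

- If $\varepsilon>0$, take $\theta=1$ and $a=\min\{\varepsilon/\bar z,\ b/12\}$. Then $W\le\varepsilon$, $R\le Cb^2\le r$ and $B\le C(1+n^{-3/5}/\varepsilon)$.
- Alternatively, take $a=\theta=0$ and $\delta=cr^{2/3}$ with $c$ small. Then $W=0$, $R\le r$ and $B\le Cr^{-2/3}$.

For the lower bound, the curve $\mathbb E_p\hat m$ is within $r$ of $p$ and within $C\sqrt B$ of an affine function. Since $p$ is not affine, $B\ge c$ for large $n$. This suffices when $\varepsilon>n^{-3/5}$. When $\varepsilon\le n^{-3/5}$, combine it with (10), using
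$$\max\{\theta^3P,\ (1-\theta)^{8/3}Q\}\ge\tfrac18\min\{P,Q\}.\qquad∎$$

### Proof of Theorem 2

Both $P$ and $Q$ tend to infinity, so (7) gives the lower bound. For the upper bound, it suffices to treat subsequences along which $P/Q\to\mu\in[0,\infty]$.

If $\mu=0$, the minimum in the theorem is asymptotic to $P$, because $(1-\theta)^{8/3}Q\le P$ forces $\theta\to1$. Take $\theta=1$ and $a=\varepsilon/\bar z=o(b)$. Lemma 3 gives $W=\varepsilon$, $R\le r$ and $B\le(1+o(1))P$.

In the remaining cases we fix $\theta<1$ as specified below. Since $b^2=o(r)$, Lemma 3 allows a choice
$$\delta\sim\Big\{\frac{2r}{A(1-\theta)}\Big\}^{2/3}$$
for which $R\le r$. Then $\|t_2\|^2\le(1+o(1))(1-\theta)^{8/3}Q$ and $\mathbb E\|t_3\|^2=o(Q)$.

If $\mu=\infty$, the minimum is asymptotic to $Q$, because $\theta^3P\le Q$ forces $\theta\to0$. The choice $a=\theta=0$ attains it.

If $0<\mu<\infty$, let $\theta\in(0,1)$ minimize $\mu\theta^3+(1-\theta)^{8/3}$, and take $a=\varepsilon/\bar z$. Then $a\asymp z^2/P$ and $\delta\asymp1/Q$, so $a/\delta\to0$. Hence $\mathbb E\|t_1\|^2\le(1+o(1))\theta^3P$. The small support of $t_1$ makes the cross term negligible:
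$$\mathbb E|\langle t_1,t_2\rangle|\le C\sqrt P\,\frac{\sqrt a}\delta=o(P).$$
Therefore $B\le(1+o(1))\{\theta^3P+(1-\theta)^{8/3}Q\}$. ∎

### Proof of Theorem 3

The displayed bound follows from (10) and (11). The maximum of two nonnegative numbers is at least half their sum, so Theorem 2 gives the factor $0.47$.

As in the preceding proof, the minimum over $\theta$ of the maximum is asymptotic to $P$ when $P/Q\to0$. This gives the factor $0.94$.

If $Q/P\to0$, use (10) with $\tau=1$ and $b=b_0$. Then $\Gamma(0)=1$ and $\tilde z\asymp z$, so $B_{\mathcal O}\ge(1-o(1))Q$. Theorem 2 gives the matching upper bound. ∎

### Proof of Theorem 4

*Preliminaries.* Let $S$ act on functions through their design values, and let $S_1$ denote the case $\lambda=1$. Put $\rho_n=\lambda/(nh)$. Then
$$Sf=(1-\alpha)S_1f+\alpha f(0),\qquad\alpha(x)=\frac{(\lambda-1)K(x/h)}{\sum_{i\in I}K\{(x-X_i)/h\}+(\lambda-1)K(x/h)}.$$
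Uniformly on $[-1,1]$,
$$\sum_iK\{(x-X_i)/h\}\ge cnh,\qquad\sum_iK\{(x-X_i)/h\}\,|x-X_i|\le Cnh^2 .$$
So if $d\ge0$ is 1-Lipschitz and $d(0)=0$, then $Sd\le S_1d\le d+Ch$. By induction,
$$S^jd\le d+Cjh. \tag{13}$$
Let $\omega_i(x)$ be the weights of (1), which sum to one. Taking $d(y)=\min\{|y|,|y-x|\}$ in (13) gives
$$\sum_i|\omega_i(x)|\min\{|X_i|,|X_i-x|\}\le Ch. \tag{14}$$

*Part (a).* The entries of the stochastic matrix $S$ are at most $C/(nh)$ in each column $i\in D$, and at most $C\rho_n$ in column $0$. Its positive powers inherit these bounds. Hence $|\omega_i(0)|\le C/(nh)$ for $i\in D$, and $\omega_0(0)\to0$.

By (14), for a large constant $C'$, the weights $\omega_i(0)$ with $0<|X_i|\le C'h$ sum to at least $\frac12$. Cauchy–Schwarz then gives $\operatorname{Var}\hat m^{(M)}(0)\ge c/(nh)$.

For a small fixed $\beta>0$, take $m(0)=m'(0)=0$. Let $m''$ equal $L$ on $|x|<\beta h$, equal $-L$ on $\beta h<|x|<2\beta h$, and vanish elsewhere. Then $m\in\mathcal M$ and $0\le m\le L\beta^2h^2$, with equality on the right for $|x|\ge2\beta h$. Thus
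$$\mathbb E\,\hat m^{(M)}(0)\ge L\beta^2h^2\Big(1-\sum_{|X_i|<2\beta h}|\omega_i(0)|\Big)\ge ch^2 .$$
It follows that $W^2\ge c\{h^4+(nh)^{-1}\}\ge cn^{-4/5}$.

*Part (b): the scaled bias.* It suffices to treat subsequences along which $\rho_n\to\rho\in(0,\infty]$. At $m=A\ell$ the bias is $-Ae$, where $e=(\mathrm{Id}-S)^{M+1}\ell$. We claim that $e(hu)/h$ converges uniformly on some compact interval to a continuous nonconstant function. The operator $S$ preserves odd functions and acts on them as $(1-\alpha)S_1$.

Suppose first that $\rho=\infty$. By (13), the function $f=\sum_{j\le M}(\mathrm{Id}-S)^j\ell$ satisfies $|f|\le C(|\ell|+h)$. Also $\alpha(hu)\to1$ uniformly for $u$ near zero. Since $e=\ell-(1-\alpha)S_1f$, we get $e(hu)/h\to u$ there.

Suppose next that $\rho<\infty$. The functions $(\ell-S\ell)(hu)/h$ are uniformly bounded on $|u|\le1/h$. They converge locally uniformly to
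$$f_0(u)=\frac{\rho\,uK(u)}{1+\rho K(u)}.$$
Each further application of $\mathrm{Id}-S$ preserves uniform boundedness. By Riemann approximation and the tail bound on $K$, it also preserves locally uniform convergence, and it acts on the limit as
$$\Lambda f=f-\frac{K*f}{1+\rho K}.$$
So $e(hu)/h\to\Lambda^Mf_0(u)$ locally uniformly.

The operator $\Lambda$ maps the continuous functions vanishing at infinity into themselves, and it is injective on them. Indeed, suppose that $\Lambda f=0$ and $f\ne0$. At the largest maximizer $u_*$ of $|f|$ we would have
$$|f(u_*)|\le(K*|f|)(u_*)<|f(u_*)|,$$
which is impossible. Thus $\Lambda^Mf_0$ is nonzero and vanishes at infinity, so it is nonconstant. This proves the claim.

The claim gives $R^2\ge A^2\|e\|^2\ge ch^3$. By the mean value theorem it also gives $\max_{|x|\le1/4}|e'|\ge c$. If $R\le A$, Lemma 2 with $s=R/A$, together with $B\ge A^2\|e''\|^2$, yields $1+B\ge cR^{-2/3}$. If $R>A$, this inequality is immediate.

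*Part (b): the RMSE.* Fix $x\in[\frac14,\frac12]$. Since $|X_i|\le1$, (14) shows that for a large constant $C'$ and large $n$,
$$\sum_{|X_i-x|>C'h}|\omega_i(x)X_i|\le Ch+C/C'\le\tfrac1{16}.$$
There are two possibilities.

- If $\sum_i\omega_i(x)X_i<\frac18$, then the absolute bias at $x$ is at least $A/8$.
- Otherwise $\sum_{|X_i-x|\le C'h}|\omega_i(x)|\ge\frac1{16}$, and the variance at $x$ is at least $c/(nh)$.

In either case the mean squared error at $x$ is at least $c/(nh)$. Combining this with $R^2\ge ch^3$ gives $R^2\ge c\{h^3+(nh)^{-1}\}\ge cn^{-3/4}$.

Finally, if $W=o(n^{-2/5})$, part (a) excludes every subsequence with $\rho_n\to0$. Hence (b) applies. ∎
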